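# Bipartite Covers and 2-Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bipartite instances are needed to cover the solutions of an arbitrary 2-satisfiability instance. Suppose that the $n$ variables lie on $k$ paths of implications; an instance of width $w$ has $k\le w$. We show that $179^k$ bipartite instances suffice, independently of $n$, and that $4^k/(k+1)^2$ can be necessary. The bound obtainable from the box-covering theorem of Bárány and Lehel is doubly exponential in $k$. When the paths are given, a minimum-weight solution can be found in $O(km+180^k n\log K)$ time, for $m$ clauses and integer weights of total absolute value at most $K$. There are applications to linear descriptions of the solutions, to largest empty anchored boxes in fixed dimension, and to stable matching with parallel edges.

**Key Words.** 2-Satisfiability, Width, Network flow, Median sets.

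**1. Introduction.** Finding a minimum-weight solution of a 2-SAT instance is $\mathcal{NP}$-hard. It reduces to one maximum flow when the instance is *bipartite*, that is, when some variables can be complemented so that every clause becomes an implication between two variables. Feder [11] solved the bipartite case in $O(wm\log K)$ time. Here $m$ is the number of clauses, $K$ bounds the weights, and the *width* $w$ is the number of paths in a given cover of the implication graph. For general instances he obtained a fast approximation within a factor of 2. In that work the width determines the running time, while bipartiteness determines whether the answer is exact. This paper asks whether the two notions are related. How many bipartite instances are needed to cover the solutions of an instance of width $w$?

The answer is $2^{\Theta(w)}$ in the worst case. Suppose that each of the $n$ variables occurs, possibly complemented, on one of $k$ paths; we can always take $k\le w$. We prove that the solution set is a union, not necessarily disjoint, of the solution sets of at most $179^k$ bipartite instances. Each is obtained from the given instance by fixing some variables. The bound does not involve $n$, although the number of solutions can exceed $(n/k)^k$. We also construct instances that require $4^k/(k+1)^2$ bipartite instances.

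The question has a geometric form. Counting the true literals on each path turns the solutions into a subset of $\mathbb Z^k$ that is closed under coordinatewise medians. We must cover this set by axis-parallel boxes, each having two opposite corners in the set. Bárány and Lehel [3] proved that every finite subset of $\mathbb R^k$ has such a cover, of size bounded in terms of $k$. Pálvölgyi and Gyárfás [16] showed that $O(2^{2^{k-1}}k\log k)$ corner points suffice, and $2^{2^{k-1}}$ can be necessary (see [16]). Our result is that closure under medians removes one exponential.

Given the paths, the cover can be found in time linear in $m$ for fixed $k$. It yields a minimum-weight solution in $O(km+180^k n\log K)$ time, for integer weights of either sign whose absolute values sum to at most $K\ge2$. Under the exponential-time hypothesis, the dependence on $k$ cannot be reduced to $2^{o(k)}$. The cover also shows that the convex hull of the solutions is the projection of a polytope defined by $O(180^k n)$ inequalities.

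The closest algorithms come from computational geometry, where our solution sets appear as complements of unions of two-sided orthants. Bringmann [4] and Chan [6] showed how to sum a product of univariate functions over such a set, in polynomial time with an exponent independent of the fixed dimension. Through generating functions this gives the minimum weight, but in time polynomial in $K$ rather than $\log K$. Chan [7] points out that the method uses subtraction and does not carry over directly to optimization. For fixed $k$ and $m$ orthants he obtains $\tilde O(m^{k/2})$ time for separable objectives, and $\tilde O(m^{\lfloor k/2\rfloor/2})$ for the product of the coordinates. Our cover gives $\tilde O(m^2)$ for separable objectives with arbitrary real values. As a consequence, the largest empty anchored box among $n$ points in fixed dimension $k$ can be found in $\tilde O(n^{(k+2)/3})$ time. This improves the $\tilde O(n^{k/3+\lfloor k/2\rfloor/6})$ bound of [7] for all $k\ge10$.

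In stable matching, the width corresponds to the number of people. We allow two people to be joined by many parallel edges, and find a minimum-weight stable roommates matching for $w$ people, $m$ edges, and integer weights in $O(180^w m\log K)$ time. Cheng and Rosenbaum [8] give a parameterized algorithm for the ordinary roommates problem that uses a different measure of distance from the marriage case.

Our construction borrows two ideas. The first, from [4], [6], and [7], is to eliminate a coordinate by branching on its tightest constraints; in [7] the coordinates responsible for these constraints are set aside for a later stage. Such branching costs a power of $k$ for each coordinate. We record only *how often* each coordinate is responsible, which costs a constant for each coordinate. The second idea shows that this information is enough: in a matching market, the prices that produce a prescribed demand form a lattice [1], [9]. Counting by degree vectors also has a precedent in triangulations of products of simplices [17].

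Section 2 translates the problem into the language of median sets, and Section 3 gives the lattice property. The upper and lower bounds are proved in Sections 4 and 5. Sections 6 and 7 contain the applications, and Section 8 lists some questions that remain.

**2. Median Sets and Width.** A 2-SAT instance has $n$ boolean variables and $m$ clauses; we assume $m\ge n$. Its *implication graph* has the literals as vertices, with edges $\bar p\to q$ and $\bar q\to p$ for each clause $p\vee q$. Its *compatibility graph* joins the two literals of each clause, and joins each literal to its complement. The instance is *bipartite* if the compatibility graph is. It has *explicit width* $w$ if we are given $w$ disjoint paths in the transitive closure of the implication graph that contain all literals. These notions are from [11].

Deleting one literal of each complementary pair from such a cover leaves $k\le w$ nonempty paths on which each variable occurs once. From now on, "$k$ paths" means paths in the transitive closure on which no variable occurs more than once in total. They *cover* the variables that occur on them. We include their edges among the clauses. Arithmetic operations on weights are counted at unit cost.

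Let $I=\{1,\dots,k\}$ index the paths. For a solution, let $x_i$ be the number of true literals on path $i$. The true literals form a final segment of the path, so $x_i$ determines them. We use signed indices $\pm I=\{\pm1,\dots,\pm k\}$, with the convention $x_{-i}=-x_i$ for $x\in\mathbb Z^I$. Every literal of a covered variable then has the form $x_u\ge s$ with $u\in\pm I$. We also call a disjunction of two upper or lower bounds on integer coordinates a *clause*. A system of such clauses over finite domains becomes a 2-SAT instance, with one path per coordinate, when a boolean variable is introduced for each threshold.

A *median set* is a nonempty finite set $X\subseteq\mathbb Z^I$ that contains the coordinatewise median of any three of its points. If three points satisfy a clause, then two of them satisfy the same literal of it, and so does their median. The vectors $x$ of a satisfiable instance therefore form a median set, whether or not the paths cover all variables.

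The *domains* of $X$ are the sets $D_u=\{x_u:x\in X\}$, and its *domain size* is $N=\sum_{i\in I}|D_i|$. Its *tables* are the nonincreasing functions $f_{uv}:D_v\to D_u$ defined for $|u|\ne|v|$ by

$$f_{uv}(t)=\max\{x_u: x\in X,\ x_v\ge t\}.$$

For $s\in D_u$ and $t\in D_v$ we have

$$s\le f_{uv}(t)\iff t\le f_{vu}(s),\tag{1}$$

because each side says that some point has both $x_u\ge s$ and $x_v\ge t$. The following standard lemma shows that the domains and tables determine $X$.

LEMMA 2.1. *Let $X$ be a median set. Consider finitely many conditions of the form $x_u\ge s$. If every one or two of them hold at some point of $X$, then all of them hold at some point of $X$. Consequently, a vector $y\in\prod_i D_i$ belongs to $X$ if and only if $y_u\le f_{uv}(y_v)$ whenever $|u|\ne|v|$.*

PROOF. Use induction on the number of conditions. If there are at least three, choose points that satisfy all but the first, all but the second, and all but the third. Their median satisfies all the conditions. In the second assertion, necessity follows from the definition of the tables. For sufficiency, apply the first assertion to the conditions $x_u\ge y_u$ for $u\in\pm I$. The two conditions on coordinate $i$ are compatible because $y_i\in D_i$. □

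LEMMA 2.2. *Given a 2-SAT instance with $m$ clauses and $k$ paths, in $O(km)$ time we can either determine that it has no solution or compute the domains and tables of its median set.*

PROOF. Satisfiability can be tested in $O(m)$ time. In a satisfiable instance, two literals $p,q$ hold in a common solution exactly when the implication graph has no path from a member of $\{p,q\}$ to a member of $\{\bar p,\bar q\}$ [11, Lemma 6.1]. Reachability from all vertices of a given path can be recorded in $O(m)$ time, so that queries take constant time [11, Lemma 2.2]. Do this for the $k$ paths and their complements. We can now test $t\in D_i$ using the literals $x_i\ge t$ and $x_i\le t$. Each $f_{uv}$ is found with $O(|D_u|+|D_v|)$ tests, by scanning $D_v$ upward and $D_u$ downward. □

Write $[a,b]$ for the box of vectors $x$ with $\min(a_i,b_i)\le x_i\le\max(a_i,b_i)$ for all $i$. Thus $x\in[a,b]$ exactly when the median of $a,x,b$ is $x$. A *box cover* of $X$ is a list of pairs $(a,b)$ of points of $X$ whose boxes together contain $X$.

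LEMMA 2.3. *Suppose that the paths cover all variables. For solutions $a,b$, the solutions in $[a,b]$ are those obtained by fixing the boolean variables on which $a$ and $b$ agree, and the remaining instance is bipartite. Conversely, any nonempty set of solutions that is described by fixing some variables and imposing a bipartite instance on the others lies in a box spanned by two of its members.*

PROOF. A solution lies in $[a,b]$ exactly when it satisfies every literal that is true in both $a$ and $b$. If a clause has a literal false in both, then its other literal is true in both. Hence every clause involving a fixed variable is satisfied by the fixed values. Each remaining literal is true in exactly one of $a,b$. This divides the literals into two classes, and each remaining clause or complementary pair meets both classes.

For the converse, take the literals on one side of the bipartition as the variables. Every clause is now an implication between variables, so the solutions are closed under conjunction and disjunction. The least and the greatest solution span the required box. □

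**3. Choices with Prescribed Loads.** In this section $U$ is a finite set of *buyers* and $V$ is a finite, linearly ordered set of *sellers*. Each seller $v$ has a finite domain $D_v\subseteq\mathbb Z$. Each buyer $u$ has a nonempty set $V_u\subseteq V$ and nonincreasing functions $f_{uv}:D_v\to\mathbb Z$ for $v\in V_u$. For $c\in\prod_{v\in V}D_v$, put

$$g_u(c)=\min_{v\in V_u} f_{uv}(c_v).$$

At $c$, the buyer $u$ *chooses* the first seller that attains this minimum. The *load* $d_v(c)$ is the number of buyers that choose $v$. For a nonnegative integer vector $d$ with $\sum_v d_v=|U|$, let $L_d$ be the set of all $c$ with $d(c)=d$.

Two elements of $L_d$ may assign the buyers to the sellers in different ways. Nevertheless $L_d$ is a lattice under coordinatewise maximum $\vee$ and minimum $\wedge$. This is a version of the lattice theorems of Demange and Gale [9] and of Azevedo and Leshno [1]. We prove the form that we need.

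LEMMA 3.1. *If $c,c'\in L_d$, then $c\vee c'$ and $c\wedge c'$ belong to $L_d$, and for every buyer $u$,*

$$g_u(c\vee c')=\min(g_u(c),g_u(c')),\qquad g_u(c\wedge c')=\max(g_u(c),g_u(c')).$$

PROOF. Order the pairs $F_{uv}(t)=(f_{uv}(t),v)$ lexicographically, and let $G_u(c)=\min_{v\in V_u}F_{uv}(c_v)$. The components of $G_u(c)$ are $g_u(c)$ and the chosen seller. Since each $F_{uv}$ is nonincreasing,

$$G_u(c\vee c')=\min(G_u(c),G_u(c')).$$

Suppose that $c_v\ge c'_v$ and that $u$ chooses $v$ at $c\vee c'$. Then

$$G_u(c)\le F_{uv}(c_v)=G_u(c\vee c')\le G_u(c).$$

Thus $u$ chooses $v$ at $c$, and $G_u(c)\le G_u(c')$. In particular, the buyers of $v$ at $c\vee c'$ are among its buyers at $c$. The same holds with $c$ and $c'$ exchanged, so $d_v(c\vee c')\le d_v$ for every $v$. Both sides sum to $|U|$. Hence $c\vee c'\in L_d$, and all these inclusions are equalities. It follows that

$$\text{if $u$ chooses $v$ at $c$ and } c_v\ge c'_v,\text{ then } G_u(c)\le G_u(c').\tag{2}$$

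Now fix $u$. By symmetry assume $G_u(c)\ge G_u(c')$, and let $v$ be the choice of $u$ at $c$. If the inequality is strict, then $c_v<c'_v$ by (2). Otherwise $u$ also chooses $v$ at $c'$, and $F_{uv}(c_v)=F_{uv}(c'_v)$. In either case $F_{uv}(\min(c_v,c'_v))=G_u(c)$, so $G_u(c\wedge c')\le G_u(c)$. Monotonicity gives the reverse inequality. Therefore

$$G_u(c\wedge c')=\max(G_u(c),G_u(c')).$$

Each buyer thus makes the same two choices at $c\vee c'$ and $c\wedge c'$ as at $c$ and $c'$, in some order. This gives $d(c\vee c')+d(c\wedge c')=2d$, so $c\wedge c'\in L_d$. □

In our application every buyer is also a seller, and its coordinate must equal the minimum that it computes.

LEMMA 3.2. *Suppose that $U\subseteq V$. The set*

$$\{c\in L_d: c_u=g_u(c)\text{ for all }u\in U\}$$

*is the solution set in $\prod_v D_v$ of a system of clauses. The system can be constructed in $|V|^{O(1)}\sum_v|D_v|$ time.*

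PROOF. We first show how to find the least element of $L_d$ above a given vector $c$. While some seller $v$ has $d_v(c)<d_v$, advance $c_v$ to the next value of $D_v$, and report failure if there is none. If the process stops without failure, then $c\in L_d$, because the loads sum to $|U|$.

Suppose that $c\le c^*\in L_d$ and $c_v=c^*_v$. Every buyer that chooses $v$ at $c^*$ also chooses it at $c$, so $d_v(c)\ge d_v$ and $c_v$ is not advanced. The process therefore never passes an element of $L_d$ lying above its starting point. It finds the least such element, and fails only if none exists.

For $t\in D_v$, let $c^{v,t}$ be the least element of $L_d$ whose coordinate $v$ is at least $t$, if there is one. For a fixed $v$, compute these vectors in increasing order of $t$, each time resuming from the previous vector. Coordinates never decrease, so there are at most $\sum_{v'}|D_{v'}|$ advances for each $v$. Recomputing the loads after an advance takes $O(|V|^2)$ time.

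For $u\in U$ and $s\in D_u$, the elements of $L_d$ with $g_u\le s$ are closed under $\wedge$ by Lemma 3.1. Let $e^{u,s}$ be the least of them, if there is one. To compute it, let $t_v$ be the least value with $f_{uv}(t_v)\le s$, for those $v\in V_u$ that have such a value. These thresholds are found for all $s$ by a scan. We have $g_u(c)\le s$ exactly when $c_v\ge t_v$ for some $v$. Hence $e^{u,s}$ is the least of those vectors $c^{v,t_v}$ that exist.

Now write the following conditions:

$$\begin{aligned}
c_v\ge t&\ \Rightarrow\ c\ge c^{v,t} &&(v\in V,\ t\in D_v),\\
c_v\ge t&\ \Rightarrow\ c_u\le f_{uv}(t) &&(u\in U,\ v\in V_u,\ t\in D_v),\\
c_u\le s&\ \Rightarrow\ c\ge e^{u,s} &&(u\in U,\ s\in D_u).
\end{aligned}$$

A conclusion involving a vector that does not exist is read as false. Each condition consists of at most $|V|$ clauses. Every element of $L_d$ satisfies the first group. Conversely, a vector $c$ satisfying the first group equals $\bigvee_v c^{v,c_v}$, and so belongs to $L_d$. The second group says that $c_u\le g_u(c)$. For $c\in L_d$, the third says that $g_u(c)\le c_u$. □

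**4. Covering when the Width Is Small.** We construct a box cover of a median set $X\subseteq\mathbb Z^I$ by recursion on $k=|I|$. If $k=1$, the least and greatest points give a cover with one pair. Assume that $k\ge2$.

Partition $I$ into two nonempty sets $Y$ and $A$. The coordinates in $Y$ will be eliminated, and we recurse on those in $A$. We apply Section 3 to the domains and tables of $X$, with

$$V=\pm I,\qquad U=\pm Y,\qquad V_u=\pm A\ \cup\ \{v\in\pm Y:|v|<|u|\},$$

using one fixed order on $\pm I$ to break ties. A vector $c\in\prod_{v\in\pm I}D_v$ has $2k$ *independent* coordinates. We regard $c_i$ as an upper bound on $x_i$, and $-c_{-i}$ as a lower bound.

A *type* is a pair $(Y,d)$, where $Y$ is as above and $d$ is a nonnegative integer vector on $\pm I$ with

$$\sum_v d_v=2|Y|,\qquad d_i+d_{-i}\ge1\quad\text{for all }i\in A.$$

A *frame* of this type is a vector $c\in L_d$ such that

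(a) $c_u=g_u(c)$ for all $u\in\pm Y$;

(b) $-c_{-i}=c_i$ for $i\in A$, and $-c_{-i}\le c_i$ for $i\in Y$;

(c) $c_u\le f_{uv}(c_v)$ whenever $|u|\ne|v|$.

The *cell* of the frame is

$$B(c)=\Big\{x\in\prod_{i\in I}D_i:\ -c_{-i}\le x_i\le c_i\text{ for all }i\Big\}.$$

For $x\in B(c)$ we have $x_u\le c_u\le f_{uv}(c_v)\le f_{uv}(x_v)$. Hence $B(c)\subseteq X$ by Lemma 2.1. By (b), the cell contains each of its *corners*, the vectors with $x_i\in\{-c_{-i},c_i\}$ for all $i$.

LEMMA 4.1. *Every point of $X$ lies in the cell of a frame of some type.*

PROOF. Given $x\in X$, start with $c_v=x_v$ for all $v\in\pm I$, so that (c) holds. Initially no index is marked. Consider $i=1,\dots,k$ in turn, skipping $i$ if it is marked. If it is not, then for each $u\in\{i,-i\}$ replace $c_u$ by

$$\min_{|v|\ne i} f_{uv}(c_v).$$

Let $\beta(u)$ be the first $v$ attaining this minimum, and mark $|\beta(u)|$ if it exceeds $i$. By (c), the replacement does not decrease $c_u$. By (1), it preserves (c).

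At the end, let $A$ be the set of marked indices and $Y$ its complement. Both are nonempty, since $1\in Y$ and $|\beta(1)|\in A$. An index can be marked only before its turn, so the coordinates in $\pm A$ never change. Thus (b) holds and $x\in B(c)$.

Let $u\in\pm Y$. When $c_u$ was replaced, all coordinates in $V_u$ already had their final values. Moreover $\beta(u)\in V_u$, because $|\beta(u)|$ is either marked or smaller than $|u|$. At the final vector, therefore, $c_u=g_u(c)$ and $u$ chooses $\beta(u)$. Every $i\in A$ equals $|\beta(u)|$ for some $u$. So $(Y,d(c))$ is a type, and $c$ is a frame of that type. □

Fix a type that has at least one frame. Let $Z\subseteq\mathbb Z^A$ be the set of restrictions $(c_i)_{i\in A}$ of its frames.

LEMMA 4.2. *The set $Z$ is a median set. A box cover of $Z$ with $T$ pairs yields at most $2^{|Y|}T$ pairs of points of $X$ whose boxes together contain all cells of the type.*

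PROOF. Membership in $L_d$ together with (a) is expressed by the clauses of Lemma 3.2. Each inequality in (b) and (c) bounds one coordinate by a monotone function of another, and so is expressed by one clause for each value of the latter. The frames are therefore closed under medians, and so is $Z$.

A frame is determined by its restriction $z$. Indeed, (b) gives the coordinates in $\pm A$, and (a) then gives the others in increasing order of $|u|$. Denote this frame by $c(z)$. Let $p,q\in Z$ and $z\in Z\cap[p,q]$. The median of $c(p),c(z),c(q)$ is a frame with restriction $z$, so it equals $c(z)$. In particular,

$$c_u(z)\le\max(c_u(p),c_u(q))\qquad\text{for all }u\in\pm I.\tag{3}$$

For each pair $(p,q)$ in the cover of $Z$, form pairs $(a,b)$ as follows. For $i\in A$, take $(a_i,b_i)=(p_i,q_i)$. For $i\in Y$, let $l\le h$ be the bounds on coordinate $i$ in the frame $c(p)$, and let $l'\le h'$ be those in $c(q)$. Take either

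$$(a_i,b_i)=(l,h')\qquad\text{or}\qquad(a_i,b_i)=(h,l'),$$

making these choices in all $2^{|Y|}$ ways. The point $a$ is a corner of $B(c(p))$ and $b$ is a corner of $B(c(q))$, so both belong to $X$.

Let $x\in B(c(z))$ with $z\in Z\cap[p,q]$. For $i\in A$, the value $x_i=z_i$ lies between $p_i$ and $q_i$. For $i\in Y$, inequality (3) gives $\min(l,l')\le x_i\le\max(h,h')$. By symmetry assume $l\le l'$. If $x_i\le h'$, then $l\le x_i\le h'$. Otherwise $l'\le h'<x_i\le h$. Thus one of the two choices works in each coordinate, and one of the boxes contains $x$. □

The algorithm considers every type, discards it if it has no frame, and otherwise covers $Z$ recursively and applies Lemma 4.2. By Lemma 4.1, the result is a box cover of $X$. To prove by induction that it has at most $C^k$ pairs, where $C=179$, it suffices to show that

$$\sum_{(Y,d)}2^{|Y|}C^{|A|}\le C^k.\tag{4}$$

Put $\xi=1/5$. Since $\sum_v d_v=2|Y|$, the term for $(Y,d)$ equals

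$$\prod_{i\in Y}2\,\xi^{\,d_i+d_{-i}-2}\ \prod_{i\in A}C\,\xi^{\,d_i+d_{-i}}.$$

Sum this product over all subsets $Y$ and all nonnegative $d$, keeping only the requirement $d_i+d_{-i}\ge1$ for $i\in A$. This can only increase the total, and the sum now factors over the indices. Since $\sum_{s,t\ge0}\xi^{s+t}=25/16$, we obtain

$$\Big(2\cdot25\cdot\frac{25}{16}+C\cdot\frac9{16}\Big)^k=\Big(\frac{1250+9C}{16}\Big)^k.$$

This is at most $C^k$ because $7C\ge1250$, which proves (4).

It remains to bound the time. For each type, Lemma 3.2 and conditions (b) and (c) give clauses describing its frames. Lemma 2.2 then either shows that there are no frames or computes the domains and tables of $Z$. This takes $k^{O(1)}N$ time. The domains of $Z$ are subsets of those of $X$, so the domain size never increases.

The leaves of the recursion tree are the discarded types and the one-dimensional calls. By (4) there are at most $179^k$ leaves, and the depth is at most $k$. Each pair produced by a recursive call leads to at least one pair in its parent, so at most $k\cdot179^k$ pairs are produced in all. Each takes $k^{O(1)}$ table lookups. The total time is $179^k k^{O(1)}N=O(180^kN)$. If pairs are passed upward as they are found, only the tables along one branch need to be stored.

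THEOREM 4.1. *Every median set in $\mathbb Z^k$ has a box cover with at most $179^k$ pairs. Given its domains and tables, the pairs can be generated in $O(180^kN)$ time and $k^{O(1)}N$ space, where $N$ is the domain size.*

For a 2-SAT instance we have $N\le n+k\le2n$. Lemmas 2.2 and 2.3 now give:

THEOREM 4.2. *If the variables of a 2-SAT instance are covered by $k$ paths, then its solution set is the union of the solution sets of at most $179^k$ bipartite instances, each obtained by fixing some variables. Given the paths, the partial assignments that define these instances can be listed in $O(km+180^k n)$ time. For explicit width $w$ we can take $k\le w$.*

**5. A Lower Bound.** Fix an integer $M\ge2$. Call subsets $S_1,\dots,S_r$ of a median set $X$ *separated* if each has $M$ points and the following two conditions hold:

(i) Distinct points of the same set differ in every coordinate.

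(ii) No box $[a,b]$ with $a,b\in X$ contains both two points of $S_j$ and two points of $S_{j'}$, for $j\ne j'$.

If $M\ge r$, then every box cover of $X$ has at least $r$ pairs. With fewer pairs, each $S_j$ would have two points in a common box, and two of the sets would use the same box.

LEMMA 5.1. *If a median set in dimension $k$ has $r$ separated sets, then some median set in dimension $2k$ has $4^k r$ separated sets.*

PROOF. Let $X\subseteq\mathbb Z^I$ have separated sets $S_1,\dots,S_r$, and choose an integer $R$ greater than every $|x_i|$ for $x\in X$. Let $X'$ consist of the integer vectors $y$, with $2k$ independent coordinates indexed by $\pm I$, that have the following property: for all $u,v\in\pm I$, some $x\in X$ satisfies

$$|y_u|\le R+x_u\qquad\text{and}\qquad |y_v|\le R+x_v.$$

The set $X'$ is finite and contains $0$. It is defined by forbidding certain combinations $|y_u|\ge s$, $|y_v|\ge t$, and each such prohibition consists of four clauses. Hence $X'$ is a median set. Taking $v=-u$ shows that

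$$|y_u|+|y_{-u}|\le2R\qquad\text{for }y\in X'.\tag{5}$$

For each of the $4^k$ sign vectors $\tau\in\{1,-1\}^{\pm I}$, map $X$ into $X'$ by $x\mapsto(\tau_u(R+x_u))_u$. Let $S_j^\tau$ be the image of $S_j$. These sets satisfy (i), and we show that they satisfy (ii).

Suppose that $a,b\in X'$ and that $[a,b]$ contains the images under $\tau$ of distinct points $x,\tilde x\in S_j$. Put $\mu_u=\max(x_u,\tilde x_u)$. By (i), $\mu_u+\mu_{-u}>0$. For every $u$, at least one of $\tau_ua_u$ and $\tau_ub_u$ is at least $R+\mu_u$. By (5), neither $a$ nor $b$ can meet this bound for both $u$ and $-u$. There is therefore a set $\Sigma$, containing exactly one of $i,-i$ for each $i$, such that

$$\tau_ua_u\ge R+\mu_u\quad(u\in\Sigma),\qquad \tau_ub_u\ge R+\mu_u\quad(u\notin\Sigma).\tag{6}$$

Suppose that the same box contains two points of $S_{j'}^{\tau'}$, giving $\mu'$ and $\Sigma'$ in the same way. If some $u$ lies in $\Sigma\setminus\Sigma'$, then

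$$|a_u|+|b_{-u}|+|b_u|+|a_{-u}|\ \ge\ 4R+\mu_u+\mu_{-u}+\mu'_u+\mu'_{-u}\ >\ 4R,$$

contrary to (5). Hence $\Sigma=\Sigma'$. The right sides in (6) are positive, so $\tau=\tau'$ as well.

By the definition of $X'$ and Lemma 2.1, there are points $a^*,b^*\in X$ with

$$a^*_u\ge|a_u|-R\quad(u\in\Sigma),\qquad b^*_u\ge|b_u|-R\quad(u\notin\Sigma).$$

By (6), we have $b^*_u\le x_u\le a^*_u$ for all $u\in\Sigma$, so $x\in[a^*,b^*]$. The same holds for $\tilde x$ and for the two points of $S_{j'}$. Condition (ii) for $X$ gives $j=j'$. □

Start with the single set $\{1,\dots,M\}$ in dimension one. The lemma gives $4^{k-1}$ separated sets whenever $k$ is a power of two.

For other values of $k$ we take products. Given separated families in $X_1$ and $X_2$, pair the points of each set of the first family bijectively with those of each set of the second. The resulting subsets of $X_1\times X_2$ are separated, as one sees by projecting a box onto the two factors. If the binary expansion of $k$ has $s$ ones, we obtain $4^{k-s}$ separated sets, and $2^s\le k+1$. Take $M=4^k$. By Lemma 2.1 the median set is described by clauses, and by Lemma 2.3 any cover by bipartite instances gives a box cover that is no larger.

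THEOREM 5.1. *For every $k\ge1$ there is a 2-SAT instance whose variables are covered by $k$ paths, and whose solution set is not the union of the solution sets of fewer than $4^k/(k+1)^2$ bipartite instances on the same variables, even if these instances may fix variables. When $k$ is a power of two, at least $4^{k-1}$ are needed.*

The $k$ paths and their complements cover all literals, so these instances have width at most $2k$.

**6. Optimization on General Instances.** Let $X$ be a median set given by its domains and tables. We wish to minimize $\sum_i\varphi_i(x_i)$ over $X$, where the functions $\varphi_i$ are arbitrary. This includes integer programs with bounded variables and two variables per inequality, through the threshold encoding of Hochbaum *et al.* [13].

By Lemma 2.1, $X$ is described by $O(kN)$ clauses on the boolean variables $x_i\ge t$, where $t$ ranges over the values of $D_i$ other than the least. Give this variable the weight $\varphi_i(t)-\varphi_i(t')$, where $t'$ precedes $t$ in $D_i$. The weight of a solution differs from the objective by a constant. Call the sum of the absolute values of these weights the *variation* of the objective.

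Each pair of Theorem 4.1 gives a bipartite instance. Its free variables are consecutive on each path, so it has explicit width at most $2k$. Complementing the variables of negative weight makes all weights nonnegative, and changes neither bipartiteness nor width. Feder's algorithm [11, Theorem 7.2] solves a bipartite instance with $m$ clauses, explicit width $w$, and nonnegative integer weights of sum at most $K\ge2$ in $O(wm\log K)$ time. Each pair therefore costs $O(k^2N\log K)$.

For real weights, the reduction in [11, Section 7] gives a network with $O(N)$ vertices and $O(kN)$ edges. The algorithm of Sleator and Tarjan [18] handles it with $O(kN^2\log N)$ additions, subtractions, and comparisons. In both cases we keep the best solution over all pairs. This proves the following.

LEMMA 6.1. *Given the domains and tables of a median set in $\mathbb Z^k$ of domain size $N\ge2$, an integer-valued separable objective of variation at most $K\ge2$ can be minimized in $O(180^kN\log K)$ time. A real-valued separable objective can be minimized in $O(180^kN^2\log N)$ time.*

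For a weighted 2-SAT instance, the paths need only cover the variables of nonzero weight. We compute the tables by Lemma 2.2, find an optimal vector, and extend it to the other variables in $O(m)$ time.

THEOREM 6.1. *Consider a 2-SAT instance with $n$ variables, $m$ clauses, and integer weights of total absolute value at most $K\ge2$. Given $k\ge1$ paths covering the variables of nonzero weight, we can find a minimum-weight solution, or determine that no solution exists, in $O(km+180^k n\log K)$ time.*

Vertex cover on a graph with $k$ vertices is a special case, with paths of one literal each. Under the exponential-time hypothesis it has no $2^{o(k)}$ algorithm [14]. The same hypothesis therefore excludes a bound of $2^{o(k)}(m\log K)^{O(1)}$ in the theorem.

The cover does not depend on the weights, so it also describes the convex hull of the solutions. After complementing variables, a bipartite instance consists of inequalities $p\le q$ and $0\le p\le1$. This system is totally unimodular, and hence defines the convex hull of its integer solutions. Using the clauses obtained from the tables, we need $O(kn)$ inequalities for each instance of the cover. By a theorem of Balas [2], the convex hull of a union of $T$ polytopes, each defined by $s$ inequalities, is a projection of a polytope defined by $O(Ts)$ inequalities.

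THEOREM 6.2. *If the $n$ variables of a satisfiable 2-SAT instance are covered by $k$ paths, then the convex hull of its solutions in $\mathbb R^n$ is a projection of a polytope defined by $O(180^k n)$ inequalities.*

The factor depending on $k$ must be at least $2^{\Omega(k/\log k)}$, by the lower bound of Göös *et al.* [12] for independent-set polytopes of graphs with $k$ vertices.

In the *largest empty anchored box* problem we are given $n$ points in $\mathbb R^k$ and a bounding box with a corner at the origin. We seek, inside the bounding box, a box $(0,x_1)\times\dots\times(0,x_k)$ of greatest volume that contains none of the points. For fixed $k\ge4$, Chan [7, Lemma 4.1 and the proof of Corollary 4.4] reduces this in $\tilde O(n^{(k+1)/3})$ time to $O(n^{k/3})$ subproblems. Each asks for the maximum of $x_1\cdots x_k$ over a box, subject to $O(n^{1/3})$ clauses of the form $(x_i\le s)\vee(x_j\le t)$.

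In a subproblem, each coordinate can be rounded up to a value occurring in a clause or to the upper end of its range, without losing feasibility. Replacing the positive values of this kind by their ranks gives a median set of domain size $O(n^{1/3})$, unless no feasible point remains. We minimize $-\sum_i\log x_i$ in $\tilde O(n^{2/3})$ time by Lemmas 2.2 and 6.1. No logarithm need be evaluated, since sums and differences of logarithms can be kept as products and quotients.

THEOREM 6.3. *For fixed $k\ge4$, the largest empty anchored box among $n$ points in $\mathbb R^k$ can be found with $\tilde O(n^{(k+2)/3})$ arithmetic operations and comparisons.*

**7. Applications to Stable Matching.** Consider a multigraph on $w$ people with $m$ edges and no isolated vertices. Parallel edges represent different terms on which two people can be matched. Each person ranks the incident edges strictly, and prefers any of them to being unmatched. A matching is *stable* if no other edge is preferred by both of its ends to their present outcomes. Each edge has an integer weight.

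Without parallel edges there are only $2^{O(w)}$ stable matchings. This follows from the bound of Karlin *et al.* [15], applied to the marriage instance with two copies of each person. With parallel edges there can be $(2m/w)^{w/2}$: take $w/2$ disjoint couples, each of which ranks its $2m/w$ edges in opposite orders. Enumeration then no longer gives a polynomial in $m$ of fixed degree.

We remove parallel edges by the construction of Cechlárová and Fleiner [5]. Replace each edge $e$ joining $p$ and $q$ by a cycle of six new people $e_0,\dots,e_5$, each preferring the successor to the predecessor. Person $e_0$ ranks $p$ between these two neighbors, and $e_3$ does the same with $q$. In the lists of $p$ and $q$, the place of $e$ is taken by $e_0$ and $e_3$, respectively.

Each $e_j$ is someone's first choice, and so is matched in every stable matching. By parity, either both $pe_0$ and $qe_3$ are used or neither is. If both are used, then $e_1e_2$ and $e_4e_5$ complete the matching, and no edge of the cycle blocks it. If neither is used, then the cycle carries one of its two perfect matchings. One of these is blocked exactly when $p$ prefers $e$ to the present outcome, and the other exactly when $q$ does. Thus the stable matchings of the new instance induce precisely the stable matchings of the multigraph.

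The new instance has size $O(m)$. By [10] and [11, Section 9], its stable matchings are the solutions of a 2-SAT instance that can be found in $O(m)$ time. The variables state that a given person is not matched to any of the first $j$ choices, so the variables of each person form a path. Apply Lemma 2.2 to the paths of the $w$ original people only. The coordinate of a person identifies that person's edge. Charging the weight of each edge to one of its ends gives a separable objective, whose variation is at most twice the total absolute weight. Lemma 6.1 then gives:

THEOREM 7.1. *Consider a stable roommates instance with $w$ people, $m$ possibly parallel edges, strict preferences, and integer edge weights of total absolute value at most $K\ge2$. We can find a minimum-weight stable matching, or determine that no stable matching exists, in $O(180^w m\log K)$ time.*

**8. Conclusion and Open Problems.** The width of a 2-SAT instance bounds the number of bipartite instances needed to cover its solutions, and the worst-case bound is singly exponential. In terms of the number $k$ of paths, the base lies between 4 and 179. We do not know its value. Our upper bound counts every type, although many types have no frame.

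The bipartite instances in the cover may overlap. It is open whether $2^{O(k)}$ instances obtained by fixing variables can always be chosen to be disjoint. A stronger question is whether they can be the leaves of a decision tree of depth $O(k)$ that queries one boolean variable at each node.

Finally, Theorem 5.1 concerns covers of all solutions. An algorithm that knows the weights might examine far fewer bipartite instances. It would be interesting to know whether a minimum-weight solution can be found in $c^k(m\log K)^{O(1)}$ time for some $c<4$.

**References**

[1] E. M. Azevedo and J. D. Leshno, A supply and demand framework for two-sided matching markets, *J. Political Economy*, **124** (2016), 1235–1268.

[2] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Appl. Math.*, **89** (1998), 3–44.

[3] I. Bárány and J. Lehel, Covering with Euclidean boxes, *European J. Combin.*, **8** (1987), 113–119.

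[4] K. Bringmann, An improved algorithm for Klee's measure problem on fat boxes, *Comput. Geom.*, **45** (2012), 225–233.

[5] K. Cechlárová and T. Fleiner, On a generalization of the stable roommates problem, *ACM Trans. Algorithms*, **1** (2005), 143–156.

[6] T. M. Chan, Klee's measure problem made easy, *Proc. 54th IEEE Symp. on Foundations of Computer Science* (2013), pp. 410–419.

[7] T. M. Chan, Faster algorithms for largest empty rectangles and boxes, arXiv:2103.08043 (2021).

[8] C. T. Cheng and W. Rosenbaum, Bridging the gap between stable marriage and stable roommates: a parameterized algorithm for optimal stable matchings, arXiv:2603.26943 (2026).

[9] G. Demange and D. Gale, The strategy structure of two-sided matching markets, *Econometrica*, **53** (1985), 873–888.

[10] T. Feder, A new fixed point approach for stable networks and stable marriages, *J. Comput. System Sci.*, **45** (1992), 233–284.

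[11] T. Feder, Network flow and 2-satisfiability, *Algorithmica*, **11** (1994), 291–319.

[12] M. Göös, R. Jain, and T. Watson, Extension complexity of independent set polytopes, *SIAM J. Comput.*, **47** (2018), 241–269.

[13] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, *Math. Programming*, **62** (1993), 69–83.

[14] R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.*, **63** (2001), 512–530.

[15] A. R. Karlin, S. Oveis Gharan, and R. Weber, A simply exponential upper bound on the maximum number of stable matchings, *Proc. 50th ACM Symp. on Theory of Computing* (2018), pp. 920–925.

[16] D. Pálvölgyi and A. Gyárfás, Domination in transitive colorings of tournaments, *J. Combin. Theory Ser. B*, **107** (2014), 1–11.

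[17] A. Postnikov, Permutohedra, associahedra, and beyond, *Internat. Math. Res. Notices* (2009), 1026–1106.

[18] D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, *J. Comput. System Sci.*, **26** (1983), 362–391.
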